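# Stable recovery of images with saturated regions by split feasibility at the optimal Fourier sampling rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study when the solution of a split feasibility problem is the image one wants to recover. An image with $n=N^d$ pixels, $s$ of them neither black nor white, cannot be singled out in $[0,255]^n$ by fewer than $s$ linear measurements. We prove that, for every fixed small $\delta>0$ and large $N$, at most $s+6\delta n$ real Fourier measurements suffice with high probability. The image must have a black margin of relative width $\delta$, and the boundary between its black, grey and white parts must have size at most $c(d,\delta)\,n/\log N$. The positions of the grey pixels are unknown and their values are arbitrary. The frequencies are random, apart from two thin slabs that are fully sampled. We obtain an error bound whose constant is polynomial in $N$, and deduce linear convergence of the CQ algorithm to the true image. The main tool is a polynomial lower bound for the smallest singular value of nearly square random Fourier submatrices, under margin and size conditions on the set of columns.

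**Keywords** Split feasibility problem · Image recovery · Random Fourier sampling · Error bound · Smallest singular value

**Mathematics Subject Classification** 90C25 · 94A20 · 60B20 · 94A08

## 1 Introduction

Let $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ be nonempty closed convex sets, and let $A:\mathbb R^n\to\mathbb R^m$ be linear. The split feasibility problem (SFP) of Censor and Elfving [5] asks for
$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1}$$
It is usually solved by Byrne's CQ algorithm [3],
$$x_{k+1}=P_C\big(x_k-t_kA^\top(I-P_Q)Ax_k\big),$$
or by one of its variants. López et al. [13] chose $t_k$ without using $\|A\|$. Che, Zhuang, Wang and Chen [6] combined such a stepsize with inertial, conjugate gradient and viscosity terms.

The convergence theorems for these methods say that the iterates approach *some* solution. In image recovery, $C=[0,255]^n$, $Q=\{A\bar x\}$ and $m<n$, and one needs that solution to be the original image $\bar x$. The difference matters in practice. With the box constraint and a sampling rate of 60 percent, Table 3 of [6] reports 70.64 dB for a phantom, but only 28–31 dB for three other images. This raises the question of how many samples the box constraint needs in order to determine an image. The sampling operator is not specified in [6]. We use Fourier samples, the standard model of magnetic resonance imaging.

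Call a pixel *grey* if its value lies strictly between 0 and 255, and let $s$ be the number of grey pixels. Uniqueness requires $m\ge s$. Donoho and Tanner [9] showed that for a uniformly random projection the threshold is much higher:
$$m\approx (n+s)/2 .$$
For signals with $s$ nonzero entries and random Fourier samples, Candès, Romberg and Tao [4] proved recovery by $\ell_1$ minimization when
$$m\ge \mathrm{const}\cdot s\log n .$$
The structured sampling theory of [1] also carries logarithmic factors. For random supports and phases, the Fourier threshold equals the Gaussian one [21].

Fewer measurements are known to suffice in some designed settings. Matei and Meyer [15] recover nonnegative functions from Fourier coefficients on a quasicrystal whose density exceeds twice the measure of the support. In one dimension, Gale's evenness condition [10] shows that $s+o(n)$ low frequency measurements determine a nonnegative signal whose support consists of $o(n)$ intervals. The matrices involved are, however, exponentially ill-conditioned [2]. Stable recovery from $s+o(n)$ measurements was proved in [7] for spatially coupled Gaussian matrices, with a message passing decoder that knows the distribution of the entries.

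Motivated by these results, we show that the plain problem (1) is stable at rates arbitrarily close to the lower bound $m=s$. Suppose that $\bar x$ has $n=N^d$ pixels, a black margin of relative width $\delta$, and at most $cn/\log N$ neighbouring pairs of pixels of different type (black, grey or white). We sample two thin slabs of frequencies fully and the others at random. Then, for large $N$ and with probability at least $1-2/N$,
$$m\le s+6\delta n\qquad\text{and}\qquad \|x-\bar x\|\le N^{\Gamma}\|Ax-A\bar x\|\quad\text{for all }x\in C,$$
where $c$ and $\Gamma$ depend only on $d$ and $\delta$.

The result has the following features. (1) The decoder uses no regularizer, no statistical prior and no knowledge of the grey set. (2) The grey values need not be smooth, and the regions may have structure down to a scale of order $\log N$ pixels. (3) The number of measurements is optimal up to $6\delta n$. In general, the boundary condition is optimal up to a factor $O(\log N)$, and a power of $N$ in the error bound is unavoidable. (4) For prime $N$, the proof bounds the smallest singular value of a nearly square random Fourier submatrix for an *arbitrary* set of columns avoiding a margin. The earlier estimates we know for arbitrary columns lose a constant or logarithmic factor in the number of rows (see [20]), and Chebotarëv's theorem [19] gives invertibility only.

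Section 2 fixes the model and collects three lemmas. Section 3 proves the error bound and the convergence of the algorithm. Section 4 treats the $\ell_1$ constraint of signal processing and the sharpness of the result for images.

## 2 Preliminaries

Fix an integer $d\ge1$ and $\delta\in(0,1/8)$. Unless stated otherwise, constants depend only on $d$ and $\delta$, and $N$ exceeds such a constant.

Put $G=\mathbb Z_N^d$, $n=N^d$ and $\zeta=e^{2\pi i/N}$. Pixels $j$ and frequencies $\omega$ both range over $G$, and
$$\hat x(\omega)=n^{-1/2}\sum_{j\in G}x_j\zeta^{-\omega\cdot j}.$$
We write $\|\cdot\|$ for the $\ell_2$ norm and $\|f\|_\Lambda^2=\sum_{\omega\in\Lambda}|f(\omega)|^2$. For $S\subset G$, let
$$V(S)=\{\hat h\mid h\in\mathbb C^G,\ h=0\text{ outside }S\}.$$
This space is invariant under translations of $\omega$.

Let $e_1,\dots,e_d$ be the coordinate vectors. Put $\Sigma_r=\{le_1\mid l\in\mathbb Z,\ |l|\le r\}$ and $K_b=\{0,\dots,b-1\}^d$. A *strip of width* $u$ is a set $\{j\mid j_1\in I\}$, where $I$ consists of at least $u$ cyclically consecutive residues. A *$t$-random set* contains each element independently with probability $t$. We denote the corresponding probability and expectation by $\mathbb P_t$ and $\mathbb E_t$.

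**Definition 1** Let $G_+=\{\omega\mid \delta N<\omega_1<(\frac12-\delta)N\}$ and $G_0=G\setminus(G_+\cup -G_+)$. Given a $p$-random set $\Lambda\subset G$, the *mask of rate $p$* and the sampling operator are
$$\Omega=G_0\cup(\Lambda\cap G_+)\cup-(\Lambda\cap G_+),\qquad Ax=\hat x|_\Omega\quad(x\in\mathbb R^n).$$

Since $\hat x(-\omega)=\overline{\hat x(\omega)}$, the range of $A$ has real dimension $m=|\Omega|$. We identify it isometrically with $\mathbb R^m$, so that $AA^\top=I$. We have $|G_0|\le(4\delta+2/N)n$. Hence Hoeffding's inequality gives
$$m\le(p+5\delta)n\quad\text{with probability at least }1-1/N. \tag{2}$$

**Definition 2** The *pattern* of $\bar x\in[0,255]^n$ is the vector $\sigma$ with $\sigma_j=1$ if $\bar x_j=0$, $\sigma_j=-1$ if $\bar x_j=255$, and $\sigma_j=0$ otherwise. The *perimeter* of a vector $\sigma\in\{-1,0,1\}^G$ is
$$\operatorname{per}(\sigma)=\#\{(j,l)\mid j\in G,\ 1\le l\le d,\ \sigma_{j+e_l}\ne\sigma_j\}.$$

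Part (i) of the next lemma is the Margulis–Russo formula. Part (ii) is due to Talagrand [18, Corollary 1.2].

**Lemma 1** *Let $\Lambda$ be a $t$-random subset of a finite set, where $0<t<1$.*

(i) *For every real function $\Phi$ of $\Lambda$,*
$$\frac{d}{dt}\mathbb E_t\Phi=\sum_\omega\mathbb E_t\big[\Phi(\Lambda\cup\{\omega\})-\Phi(\Lambda\setminus\{\omega\})\big].$$

(ii) *Let $a(t)$ be the probability of a nontrivial increasing event. Let $I_\omega(t)$ be the probability that switching $\omega$ changes whether the event occurs. Then, with an absolute constant $c_0>0$,*
$$a'=\sum_\omega I_\omega\ge c_0\,a(1-a)\log\frac1{\max_\omega I_\omega}.$$

The following inequality gives exponential tails that do not depend on the size of the ground set. An inequality of this type for binary matroids appears in Samorodnitsky [16].

**Lemma 2** *Suppose that $0\le\Phi(\Lambda)-\Phi(\Lambda\cup\{\omega\})\le1$ for all $\Lambda$ and $\omega$. If $t\ge0$, $\theta>0$ and $t+\theta\le1$, then*
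$$\mathbb E_{t+\theta}\,e^{\theta\Phi}\le e^{\theta\,\mathbb E_t\Phi}.$$

*Proof* For a ground set $\{\omega\}$, we may assume that $\Phi(\{\omega\})=0$ and $\Phi(\emptyset)=u\in[0,1]$. We have $e^{\theta u}-1\le(1+\theta)\theta u$ and $(1-t-\theta)(1+\theta)\le1-t$. Therefore
$$\mathbb E_{t+\theta}e^{\theta\Phi}=1+(1-t-\theta)(e^{\theta u}-1)\le e^{(1-t)\theta u}.$$
Averaging $\Phi$ over one coordinate preserves the hypothesis. The general case thus follows by applying this inequality to one coordinate at a time. □

The next lemma shows that a margin forces a Fourier transform to spread out near its maximum.

**Lemma 3** *There are constants $\gamma\in(0,1/3]$ and $C_1$ with the following property. Let $S$ be disjoint from a strip of width $\delta N$, and let $f\in V(S)$ satisfy $|f(\omega^*)|=\max|f|=1$. If $q$ is an integer with $C_1\log N\le q<N/2$, then $|f|\ge e^{-4q}$ at no fewer than $\gamma(2q+1)$ points of $\omega^*+\Sigma_q$.*

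*Proof* Put $\Xi=[-\frac{1-\delta}2,\frac{1-\delta}2]$. After multiplication by a unimodular exponential, the sequence $r\mapsto f(\omega^*+re_1)$ takes the form
$$g(r)=\sum_\nu c_\nu e^{-2\pi ir\xi_\nu},\qquad \xi_\nu\in\Xi,$$
with at most $N$ terms. Parseval's identity gives $\sum|c_\nu|^2\le1$, so $\sum|c_\nu|\le\sqrt N$.

Choose $\beta>0$ such that
$$\tau:=\max\{|\sin\pi z|\mid z\in\mathbb C,\ \operatorname{dist}(z,\Xi)\le\beta\}<1 .$$
Put $C_0=e(1+1/(\pi\beta))$, and choose $\gamma\in(0,1/3]$ with $C_0^{3\gamma}\tau\le1$. Take $C_1$ so large that $\tau^q\sqrt N\le1/(4q+2)$ whenever $q\ge C_1\log N$.

Let $J=\{r\mid 0<|r|\le q,\ |g(r)|\ge e^{-4q}\}$, and suppose that $u:=|J|<\gamma(2q+1)$. Then $u\le3\gamma q\le q$. Define
$$P(z)=\prod_{r\in J}(1-z/r),\qquad a_r=(-1)^r4^{-q}\binom{2q}{q+r}P(r).$$
By the binomial expansion of $\sin^{2q}$,
$$\sum_{|r|\le q}a_re^{-2\pi ir\xi}=P\Big(\frac{i}{2\pi}\frac d{d\xi}\Big)\sin^{2q}(\pi\xi).$$
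For $l\le u$, Cauchy's estimate bounds the $l$th derivative of $\sin^{2q}(\pi\xi)$ on $\Xi$ by $(u/\beta)^l\tau^{2q}$. Moreover, the $l$th smallest modulus of an element of $J$ is at least $l/2$. On $\Xi$, the last display is therefore bounded in modulus by
$$\tau^{2q}\prod_{l=1}^u\Big(1+\frac{u}{\pi\beta l}\Big)\le\tau^{2q}C_0^u\le\tau^q,$$
where we used $u^u/u!\le e^u$. Consequently $|\sum_r a_rg(r)|\le1/(4q+2)$.

On the other hand, $|a_0g(0)|\ge1/(2q+1)$, and $a_r=0$ for $r\in J$. For $|r|\le q$ we have $|P(r)|\le\binom{2q+u}{u}\le8^q$, so $\sum|a_r|\le8^q$. It follows that
$$\Big|\sum_ra_rg(r)\Big|\ge\frac1{2q+1}-8^qe^{-4q}>\frac1{4q+2},$$
a contradiction. □

## 3 Error bound, algorithm and convergence

In this section, we first study independent random samples of $V(S)$ for a given set $S$. We then show that the box constraint makes knowledge of $S$ unnecessary. With $\gamma$ from Lemma 3, put
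$$\theta=\delta/5,\qquad \eta=\theta^2\gamma/32 .$$
For $\Lambda\subset G$, let $M_\Lambda$ be the Hermitian operator on $V(S)$ with $\langle M_\Lambda f,f\rangle=\|f\|^2_\Lambda$.

The first technical lemma uses the method of Kudekar et al. [11] for symmetric codes. As in [12], large orbits replace double transitivity. Here the symmetry comes from the Galois group of $\mathbb Q(\zeta)$.

**Lemma 4** *There is a constant $b$ such that, if $p\le1$ and*
$$|S+K_b|\le(p-\delta)n, \tag{3}$$
*then $\mathbb E_{p-3\theta}\dim\ker M_\Lambda\le\eta n$. For prime $N$ one may take $b=1$.*

*Proof* Let $R$ be a constant to be chosen, and let $H$ be the set of nonzero elements of $G$ of order at most $R$. Put $b=R!$. If $N>R$ is prime, then $H$ is empty and we put $b=1$. In both cases the function $\chi(\omega)=\sum_{j\in K_b}\zeta^{-\omega\cdot j}$ vanishes on $H$, and $\chi(0)\neq0$.

Let $S^+=S+K_b$. Let $\mathcal A$ be the event that every $f\in V(S^+)$ vanishing on $(\Lambda\cup H)\setminus\{0\}$ also vanishes at $0$. This event is increasing and depends only on elements of order greater than $R$. Write $a(t)=\mathbb P_t(\mathcal A)$.

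Let $r(\Lambda)$ be the rank of the matrix $(\zeta^{-\omega\cdot j})_{\omega\in\Lambda,\,j\in S^+}$. By Lemma 1(i) and translation invariance, $\frac d{dt}\mathbb E_tr\ge n(1-a(t))$. Hence
$$t(1-a(t))\le|S^+|/n\le p-5\theta,$$
which gives $a(p-4\theta)\ge\theta$.

For a unit $v$ of $\mathbb Z_N$, the field automorphism $\zeta\mapsto\zeta^v$ sends the row indexed by $\omega$ to the row indexed by $v\omega$. It preserves ranks, so $\mathcal A$ is invariant under $\Lambda\mapsto v\Lambda$. An element of order $l$ has an orbit of size $\varphi(l)$, where $\varphi$ is Euler's function. With $\varphi_R=\min_{l>R}\varphi(l)$, we get $\max I_\omega\le a'/\varphi_R$. Either $a'\ge\sqrt{\varphi_R}$ or $\max I_\omega\le1/\sqrt{\varphi_R}$. In both cases, by Lemma 1(ii),
$$a'\ge Wa(1-a),\qquad W=\min\{\sqrt{\varphi_R},\tfrac{c_0}2\log\varphi_R\}.$$
This also holds if $\mathcal A$ is trivial. Integrating over $[p-4\theta,p-3\theta]$ gives $1-a(p-3\theta)\le e^{-W\theta^2}$. Since $\varphi_R\to\infty$, we can fix $R$ so that this bound is at most $\eta$.

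Suppose that $\mathcal A$ occurs and $f\in\ker M_\Lambda$. Then $\chi f\in V(S^+)$ vanishes on $\Lambda\cup H$, so $f(0)=0$. By translation invariance, the expected number of points at which some element of $\ker M_\Lambda$ is nonzero is at most $\eta n$. The number of such points is at least $\dim\ker M_\Lambda$. □

For $T\ge1$, define
$$D(\Lambda)=\log\det(M_\Lambda+e^{-T}I),\qquad \ell_\omega(\Lambda)=\sup_{0\neq f\in V(S)}\frac{|f(\omega)|^2}{\|f\|_\Lambda^2+e^{-T}\|f\|^2}.$$
Adding a point to $\Lambda$ adds an operator of rank one to $M_\Lambda$. Thus, for $\omega\notin\Lambda$,
$$D(\Lambda\cup\{\omega\})-D(\Lambda)=\log(1+\ell_\omega(\Lambda))\in[0,2T]. \tag{4}$$
The quantity $\ell_\omega(\Lambda)$ is nonincreasing in $\Lambda$, and it is at most 1 if $\omega\in\Lambda$. We regard
$$Z(\Lambda)=\{\omega\mid\ell_\omega(\Lambda)\ge e^{T/2}\}$$
as the set of poorly determined frequencies. The next lemma shows that $Z(\Lambda)$ is unlikely to occupy a fixed fraction of any prescribed large set. Its first step adapts the integrality argument of Lück [14].

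**Lemma 5** *Assume (3), and let $T\ge\eta^{-1}\log(2n)$. Then, for every $B\subset G$,*
$$\mathbb P_p\big(|Z(\Lambda)\cap B|\ge\gamma|B|\big)\le2e^{-\eta|B|}.$$

*Proof* We divide the argument into three steps.

*Step 1: a bound in the mean.* The Fourier transforms of the pixels of $S$ form an orthonormal basis of $V(S)$. In this basis, $nM_\Lambda$ has entries $\sum_{\omega\in\Lambda}\zeta^{\omega\cdot(j-j')}$.

Let $\Delta(\Lambda)>0$ be the product of the nonzero eigenvalues of $nM_\Lambda$. It is the sum of the principal minors whose order equals the rank, so it lies in $\mathbb Z[\zeta]$. The automorphism $\zeta\mapsto\zeta^v$ sends it to $\Delta(v\Lambda)$. Hence the product of $\Delta(v\Lambda)$ over all units $v$ is a positive integer. Since $v\Lambda$ has the same law as $\Lambda$, we get $\mathbb E_t\log\Delta\ge0$ for every $t$.

Now
$$\log\Delta(\Lambda)-n\log n-T\dim\ker M_\Lambda\le D(\Lambda)\le n\log2 .$$
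Together with Lemma 4, this yields
$$\mathbb E_{p-2\theta}D-\mathbb E_{p-3\theta}D\le n\log(2n)+\eta nT\le2\eta nT.$$
By (4), Lemma 1(i) and translation invariance, $\frac d{dt}\mathbb E_tD=n\lambda(t)$, where
$$\lambda(t)=\mathbb E_t\log\big(1+\ell_0(\Lambda\setminus\{0\})\big).$$
The function $\lambda$ is nonincreasing. Therefore $\lambda(p-2\theta)\le2\eta T/\theta$.

*Step 2: an exponential moment.* Put
$$\Phi(\Lambda)=\frac{D(\Lambda\cup B)-D(\Lambda)}{2T}.$$
The increments (4) lie in $[0,2T]$ and decrease as $\Lambda$ grows. Hence $\Phi$ satisfies the hypothesis of Lemma 2, and
$$2T\,\Phi(\Lambda)\le\sum_{\omega\in B}\log\big(1+\ell_\omega(\Lambda\setminus\{\omega\})\big).$$
Step 1 gives $\mathbb E_{p-2\theta}\Phi\le\eta|B|/\theta$. By Lemma 2,
$$\mathbb E_{p-\theta}\,e^{\theta\Phi}\le e^{\eta|B|}. \tag{5}$$

*Step 3: further samples in $B$.* We may couple the $p$-random set $\Lambda$ with independent sets $\Lambda'$ and $\Lambda''$, which are $(p-\theta)$-random and $\theta$-random respectively, so that $\Lambda\supset\Lambda'\cup\Lambda''$. Enumerate $B$ as $\omega^1,\omega^2,\dots$, and put
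$$\Lambda_l=\Lambda'\cup(\Lambda''\cap\{\omega^1,\dots,\omega^l\}).$$
Call $l$ *heavy* if $\omega^l\in Z(\Lambda_{l-1})$. Let $X$ be the number of heavy indices, and let $Y$ be the number of heavy indices with $\omega^l\in\Lambda''$. By monotonicity, $|Z(\Lambda)\cap B|\le X$.

A heavy index has $\omega^l\notin\Lambda_{l-1}$. By (4), each index counted by $Y$ increases $D$ by at least $T/2$. Thus $Y\le4\Phi(\Lambda')$, and (5) gives
$$\mathbb P(Y\ge\theta\gamma|B|/4)\le e^{\eta|B|-\theta^2\gamma|B|/16}=e^{-\eta|B|}.$$
Whether $l$ is heavy is decided before the event $\omega^l\in\Lambda''$ is revealed. Since $1-\theta+\theta/e\le e^{-\theta/2}$, successive conditioning gives $\mathbb E\,e^{\theta X/2-Y}\le1$. Hence
$$\mathbb P(X\ge\gamma|B|,\ Y<\theta\gamma|B|/4)\le e^{-\theta\gamma|B|/4}\le e^{-\eta|B|}.$$
Adding the two estimates proves the lemma. □

We can now bound the smallest singular value.

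**Theorem 1** *There are constants $b$, $\Gamma_0$ and $N_0$, depending only on $d$ and $\delta$, with the following property. Let $N\ge N_0$ and $p\le1$. Let $S\subset G$ be disjoint from a strip of width $\delta N$ and satisfy $|S+K_b|\le(p-\delta)n$. If $\Lambda$ is $p$-random, then with probability at least $1-1/N$,*
$$\|f\|\le N^{\Gamma_0}\|f\|_\Lambda\qquad\text{for all }f\in V(S).$$
*For prime $N$, the size condition may be replaced by $|S|\le(p-\delta)n$.*

*Proof* Take $q=\lceil C_2\log N\rceil$, where $C_2\ge C_1$ is so large that $2ne^{-\eta(2q+1)}\le1/N$. Then take $T=2\Gamma_0\log N$, where $\Gamma_0$ is so large that
$$T\ge\eta^{-1}\log(2n)\quad\text{and}\quad e^{T/2}\ge2ne^{8q}.$$
By Lemma 5, with probability at least $1-1/N$, each of the $n$ translates of $\Sigma_q$ contains fewer than $\gamma(2q+1)$ points of $Z(\Lambda)$.

On this event, suppose that a nonzero $f\in V(S)$ satisfies $\|f\|_\Lambda^2\le e^{-T}\|f\|^2$. Normalize $f$ so that $\max|f|=1$. Then $\|f\|^2\le n$. At every $\omega$ with $|f(\omega)|\ge e^{-4q}$,
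$$\ell_\omega(\Lambda)\ge\frac{e^{-8q}}{2ne^{-T}}\ge e^{T/2}.$$
By Lemma 3, some translate of $\Sigma_q$ contains at least $\gamma(2q+1)$ such points. This is a contradiction. □

Next we pass to real images and to the mask of Definition 1. Testing a sign constraint against an almost band-limited function is a classical idea; see [8, 15] for related uses of positivity.

From now on, $b$ and $\Gamma_0$ denote the constants of Theorem 1 for $\delta/2$. Fix $L=\lceil C_3\log N\rceil$, with $C_3$ so large that
$$\epsilon_L:=(2L+1)\cos^{2L}(\pi\delta)\le\big(10\sqrt n\,N^{\Gamma_0}\big)^{-1}. \tag{6}$$
For $v\in\mathbb R^n$, put
$$(w*v)_j=4^{-L}\sum_{|r|\le L}\binom{2L}{L+r}v_{j+re_1}.$$
This averaging multiplies $\hat v(\omega)$ by $\cos^{2L}(\pi\omega_1/N)$. Let $\Gamma=\Gamma_0+d/2+1$.

**Lemma 6** *Suppose that $S+\Sigma_L$ is disjoint from a strip of width $\delta N/2$, and that*
$$|S+\Sigma_L+K_b|\le(p-\delta/2)n .$$
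*Then, with probability at least $1-1/N$, the mask of rate $p$ has the following property. If $h\in\mathbb R^n$ and*
$$\sum_{j\notin S}|h_j|\le\langle w*v,h\rangle\quad\text{for some }v\in[-1,1]^n, \tag{7}$$
*then $\|h\|\le N^\Gamma\|Ah\|$.*

*Proof* We work on the event of Theorem 1 for the set $S+\Sigma_L$ and the random set $\Lambda$ of Definition 1. Write $h=h'+h''$, where $h'$ is the part of $h$ on $S$, and put $\varrho=\|Ah\|+\epsilon_L\|h\|$.

Outside $\Omega$ we have $\cos^{2L}(\pi\omega_1/N)\le\epsilon_L$. Hence (7) and Parseval's identity give
$$\|h''\|\le\sum_{j\notin S}|h_j|\le\sqrt n\,\varrho. \tag{8}$$

Define
$$\phi(\omega)=\int_0^{1/2}\cos^{2L}\big(\pi(\omega_1/N-u)\big)\,du\Big/\int_0^1\cos^{2L}(\pi u)\,du .$$
This is a trigonometric polynomial of degree at most $L$ in $\omega_1/N$. It satisfies $0\le\phi\le1$ and $\phi(\omega)+\phi(-\omega)=1$. The denominator is at least $1/(2L+1)$, so $\phi\le\epsilon_L$ on $-G_+$. Since $\Lambda\subset\Omega\cup-G_+$, we obtain $\|\phi\hat h\|_\Lambda\le\varrho$.

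The function $f=\phi\,\widehat{h'}$ belongs to $V(S+\Sigma_L)$. As $h'$ is real, $|\widehat{h'}|$ is even, and so $\|h'\|\le2\|f\|$. By Theorem 1,
$$\|h'\|\le2N^{\Gamma_0}\|f\|_\Lambda\le2N^{\Gamma_0}(\varrho+\|h''\|).$$
Combining this with (8) gives $\|h\|\le5\sqrt n\,N^{\Gamma_0}\varrho$. By (6), it follows that $\|h\|\le10\sqrt n\,N^{\Gamma_0}\|Ah\|\le N^\Gamma\|Ah\|$. □

Now we prove the main result.

**Theorem 2** *For every $d\ge1$ and $\delta\in(0,1/8)$, there are $c>0$, $\Gamma$ and $N_0$ with the following property. Let $N\ge N_0$, and let $\sigma$ be a pattern with $s$ grey pixels such that*

(i) *all pixels in some strip of width $\delta N$ are black;*

(ii) $\operatorname{per}(\sigma)\le cn/\log N$.

*Let $s/n+\delta\le p\le1$. Then, with probability at least $1-1/N$, the mask of rate $p$ satisfies*
$$\|x-\bar x\|\le N^\Gamma\|Ax-A\bar x\| \tag{9}$$
*for every image $\bar x$ with pattern $\sigma$ and every $x\in C=[0,255]^n$. In particular, $\bar x$ is the only solution of (1) with $Q=\{A\bar x\}$. For $p=s/n+\delta$, both (9) and $m\le s+6\delta n$ hold with probability at least $1-2/N$.*

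*Proof* Let $S$ consist of the grey pixels and of all $j$ for which $\sigma$ is not constant on $j+\Sigma_{2L}$. By (i), $S+\Sigma_L$ is disjoint from a strip of width $\delta N-6L\ge\delta N/2$.

Suppose that $j\in S+\Sigma_L+K_b$ is not grey. Then $\sigma$ is not constant on the box $j-K_b+\Sigma_{3L}$, so this box contains two neighbouring pixels of different type. Each pixel lies in at most $b^d(6L+1)$ such boxes. Hence, if $c$ is small enough,
$$|S+\Sigma_L+K_b|\le s+b^d(6L+1)\operatorname{per}(\sigma)\le(p-\delta/2)n. \tag{10}$$
Thus Lemma 6 applies to $S$.

Put $v_j=\sigma_j$ if $\sigma$ is constant on $j+\Sigma_L$, and $v_j=0$ otherwise. For $|r|\le L$, the value $v_{j+re_1}$ is either $0$ or $\sigma_j$, and it equals $\sigma_j$ if $j\notin S$. Therefore $(w*v)_j=\alpha_j\sigma_j$, where $\alpha_j\in[0,1]$ and $\alpha_j=1$ outside $S$.

Let $x\in C$ and $h=x-\bar x$. The box constraint gives $\sigma_jh_j=|h_j|$ whenever $\sigma_j\ne0$. Hence (7) holds, and Lemma 6 yields (9). The last assertion follows from (2); note that $s/n+\delta\le1$ by (i). □

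Condition (i) can be arranged by enlarging the field of view. Padding an image with black pixels, so that each side grows by a factor of about $1/(1-\delta)$, leaves $s$ unchanged and adds $O(N^{d-1})$ to the perimeter.

When (9) holds and $Q=\{A\bar x\}$, every method that converges to a solution of the SFP converges to the true image. To obtain a rate and to allow noise, let $y\in\mathbb R^m$ be the observation and put $Q=\{z\mid\|z-y\|\le\varepsilon\}$. Since $AA^\top=I$, the self-adaptive stepsize of [6, 13], with exact projections and iterates in $C$, reduces to the form below.

**Algorithm 1. The CQ method for Fourier samples**

Step 1. Choose $x_0\in C$ and numbers $\rho_k\in(0,1)$ with $\mu:=\inf_k4\rho_k(1-\rho_k)>0$. Set $k=0$.

Step 2. Compute $r_k=(I-P_Q)Ax_k$ and $x_{k+1}=P_C(x_k-2\rho_kA^\top r_k)$. Increase $k$ by one and repeat Step 2.

**Theorem 3** *Suppose that $\bar x\in C$, that (9) holds for all $x\in C$, and that $\|y-A\bar x\|\le\varepsilon$. Then*
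$$\|x_k-\bar x\|^2\le\Big(1-\frac{\mu}{2N^{2\Gamma}}\Big)^k\|x_0-\bar x\|^2+8N^{2\Gamma}\varepsilon^2 .$$

*Proof* Since $A\bar x\in Q$, we have $\langle r_k,Ax_k-A\bar x\rangle\ge\|r_k\|^2$. The projection $P_C$ is nonexpansive and $\|A^\top r_k\|=\|r_k\|$. Hence
$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\mu\|r_k\|^2 .$$
By (9), $\|x_k-\bar x\|\le N^\Gamma(\|r_k\|+2\varepsilon)$. Thus
$$\|r_k\|^2\ge\frac{\|x_k-\bar x\|^2}{2N^{2\Gamma}}-4\varepsilon^2 .$$
Substituting this bound and summing a geometric series proves the assertion. □

## 4 Applications and sharpness

### 4.1 Signal processing

For sparse reconstruction, [6] takes $C$ to be the $\ell_1$ ball whose radius is the $\ell_1$ norm of the true signal. The same sampling rate suffices for this constraint when the support is clustered and opposite signs are separated.

**Theorem 4** *Let $c,\Gamma,N_0$ be as in Theorem 2, let $N\ge N_0$, and let $L=O(\log N)$ be as in (6). Let $\bar x\in\mathbb R^n$ have $s$ nonzero entries, and put $\sigma=\operatorname{sign}\bar x$. Assume that*

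(i) *$\bar x$ vanishes on a strip of width $\delta N$;*

(ii) $\operatorname{per}(\sigma)\le cn/\log N$;

(iii) *no translate of $\Sigma_L$ contains both a positive and a negative entry.*

*If $s/n+\delta\le p\le1$, then with probability at least $1-1/N$, inequality (9) holds for all $x$ in $C=\{x\mid\|x\|_1\le\|\bar x\|_1\}$. In particular, $\bar x$ is the unique minimizer of $\|x\|_1$ subject to $Ax=A\bar x$, and Theorem 3 applies.*

*Proof* Let $S=\operatorname{supp}\bar x+\Sigma_{2L}$. The strip estimate and the count (10) hold as before, with nonzero entries in place of grey pixels. So Lemma 6 applies to $S$.

Let $v_j$ be the common sign of the nonzero entries in $j+\Sigma_L$, or $0$ if there are none. Then $\psi=w*v$ equals $\sigma$ on the support of $\bar x$, vanishes outside $S$, and satisfies $|\psi|\le1$. For $x\in C$ and $h=\bar x-x$,
$$\sum_{j\notin S}|h_j|=\sum_{j\notin S}|x_j|\le\|x\|_1-\langle\psi,x\rangle\le\|\bar x\|_1-\langle\psi,x\rangle=\langle\psi,h\rangle .$$
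This is (7), and the conclusion follows from Lemma 6. □

### 4.2 Image recovery

We return to $C=[0,255]^n$. Call $\bar x$ *recoverable* if it is the only $x\in C$ with $Ax=A\bar x$.

**Theorem 5** *The following statements hold.*

(i) *If a linear map $A$ has rank $m<s$, then no image with $s$ grey pixels is recoverable.*

(ii) *Let $A$ be any linear map of rank $m\ge s$. Fix an image with $s$ grey pixels and a set $U$ of $u$ other pixels. Among the $2^u$ images obtained by recolouring $U$ in black and white, at most $\sum_{l\le m-s}\binom ul$ are recoverable.*

(iii) *Fix $p,\alpha\in(0,1)$. Let $\bar x_j=128$ if $\operatorname{dist}(j_1,N\mathbb Z)\le\alpha N/2$, and $\bar x_j=0$ otherwise. There is $c'=c'(p,\alpha)>0$ such that, for the mask of rate $p$ and with probability tending to one, some $x\in C\setminus\{\bar x\}$ satisfies*
$$\|Ax-A\bar x\|\le N^{-c'}\|x-\bar x\| .$$

*Proof* (i) Some nonzero $h\in\ker A$ is supported on the grey pixels. Then $\bar x+th\in C$ for small $t>0$.

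(ii) Suppose that the recoverable images realize every colouring of some $U'\subset U$ with $|U'|=m-s+1$. There is a nonzero $h\in\ker A$ supported on $U'$ and the grey pixels. Choose a recoverable image that is black at the points of $U'$ with $h_j\ge0$ and white at the other points of $U'$. Adding a small positive multiple of $h$ keeps this image in $C$, a contradiction. So no such $U'$ exists. By Sauer's lemma [17], a family of subsets of $U$ that shatters no set of size $m-s+1$ has at most the stated number of members.

(iii) Let $r$ be the largest integer with $(1-p)^{2r+1}\ge N^{-1/2}$. It is of order $\log N$. For large $N$, the set $G_+$ contains at least $N/(20r)$ disjoint translates of $\Sigma_r$. With probability tending to one, some such translate $\omega^*+\Sigma_r$ is disjoint from $\Lambda$. Put
$$g_j=\cos^{2r}(\pi j_1/N)\cos(2\pi\omega^*\cdot j/N).$$
Then $\hat g$ is supported on $\pm(\omega^*+\Sigma_r)$, so $Ag=0$. Also $\|g\|\ge|\hat g(\omega^*)|\ge\sqrt n/(4r+2)$.

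Let $h$ be the part of $g$ on the grey pixels. Then
$$\|Ah\|\le\|h-g\|\le\sqrt n\cos^{2r}(\pi\alpha/2).$$
For large $N$ and a suitable $c'>0$, it follows that $h\neq0$ and $\|Ah\|\le N^{-c'}\|h\|$. Take $x=\bar x+th$ with $t>0$ small. □

By (i) and (2), recovery fails with probability at least $1-1/N$ when $p<s/n-5\delta$. For the images of Theorem 2, the transition therefore occurs at $p=s/n$, up to $O(\delta)$.

By (ii), if $u\ge13\delta n$ and $m\le s+6\delta n$, then only an exponentially small fraction of the colourings is recoverable. So the perimeter condition cannot be dropped. Since every pattern has perimeter at most $dn$, the condition can in general be weakened by a factor of at most $O(\log N)$.

The image in (iii) satisfies the hypotheses of Theorem 2 when $\alpha<p-\delta$ and $N$ is large. Hence $N^\Gamma$ cannot be replaced by $N^{o(1)}$.

## 5 Conclusions

For images with a black margin and perimeter at most $cn/\log N$, we showed that the box-constrained SFP determines the image from $s+6\delta n$ real Fourier measurements with high probability. No linear map can do so with fewer than $s$. The accompanying error bound gives linear convergence of the CQ method to the true image, with polynomial amplification of noise.

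The result has three limitations. The exponent $\Gamma$ produced by the proof is large, so the theorem does not predict performance at a particular resolution. The probability refers to one pattern at a time, although the bound is uniform in the grey values. Finally, the slab around $\omega_1=N/2$ is sampled only to separate conjugate frequencies in Lemma 6, and we do not know whether it is needed.
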